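# Efficient Predictive Modeling with Causal Graphical Prior Knowledge: An Excess Risk Bound and Its Exact Smoothness Threshold

Claude

*Autonomous unpublished manuscript*

## Abstract

A causal graph restricts the data distribution, and a learner should be able to profit from the restriction. Teshima and Sugiyama bounded the excess risk of a graph-based data augmentation, but their bound contains kernel terms that do not vanish. In this work, we determine when the graph can be used with no first-order cost. Call a vertex together with its Markov pillow a *family*, and let $s$ be the largest number of vertices shared by two non-nested families. For positive $\beta$-Hölder densities with $\beta>s/4$, and for every hypothesis class with bounded loss, we bound the excess risk by the Rademacher complexity of the efficient influence functions. The remainder is a polynomially vanishing fraction of the bound for empirical risk minimization. For $\beta\le s/4$, we show that no learner has such a guarantee. The threshold is exact for every acyclic directed mixed graph, and it is at most $1/4$ for polytrees of any in-degree.

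## 1 Introduction

*Causal graphs* [14] record which variables take part in generating which others. Their conditional independence (CI) relations are prior knowledge that ordinary empirical risk minimization (ERM) ignores.

Teshima and Sugiyama [20] used this knowledge by recombining the coordinates of training points with kernel weights. Their main theorem bounds the excess risk by a kernel bias, a kernel complexity, a hypothesis complexity and an uncertainty term. However, no bandwidth makes this bound tend to zero (Section 4), so it does not certify a gain over ERM. They also raised the question of optimal efficiency in estimating the risk given the graph.

In this work, we remove the kernel terms, make the leading term efficient, and find exactly how much smoothness this requires.

**Illustrative example: trivariate case.** Consider $X_1\leftarrow Y\to X_2$ with continuous variables. Our results show that efficient learning is possible exactly when the smoothness exceeds $1/4$. Now give each of $X_1$ and $X_2$ fifty additional parents of its own. The conditional densities become functions of 52 variables, and the usual analysis of debiased estimators asks for smoothness above 26. The true threshold is still $1/4$, because the two large families share only $Y$.

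**Our contributions.** (i) We prove an excess risk bound with an efficient leading term for arbitrary hypothesis classes and possibly discontinuous losses, provided $\beta>s/4$ (Theorem 1). (ii) We construct one set of nonnegative instance weights that is efficient for every Donsker class (Corollary 1). (iii) We prove, for every graph, that $\beta>s/4$ is necessary (Theorem 2).

## 2 Problem Setup

In this section, we fix the learning problem and define the graph parameter that governs it.

**Basic notation.** Let $[N]=\{1,\dots,N\}$ and $\mathcal Z=[0,1]^D$. For $A\subset[D]$, we write $z^A$ for a sub-vector and $\mu_A=\int\mu\,dz^{[D]\setminus A}$ for the marginal of a function $\mu$. Norms $\|\cdot\|_r$ refer to Lebesgue measure. The class $\Sigma(\beta,L)$ consists of the functions whose derivatives up to order $k=\lceil\beta\rceil-1$ are bounded by $L$, those of order $k$ being $(\beta-k)$-Hölder with constant $L$.

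**Problem setup and goal.** We observe an i.i.d. sample $Z_1,\dots,Z_n$ from a density $p$ on $\mathcal Z$. Let $Pg=\int gp$, let $P_Ig$ be the average of $g(Z_i)$ over $i\in I$, and let $P_n=P_{[n]}$. Each hypothesis $f\in\mathcal F$ has a Borel loss $\ell_f:\mathcal Z\to[0,1]$ and a risk $R(f)=P\ell_f$. We put $\mathcal L=\{\ell_f:f\in\mathcal F\}$ and take $\mathcal F$ countable to avoid measurability questions. The goal is to make $R(\hat f)-\inf_{\mathcal F}R$ small.

**Assumption.** We are given a topologically ordered acyclic directed mixed graph (ADMG) on $[D]$, with Markov pillows $\mathrm{mp}(j)\subset[j-1]$ [4]. Without bi-directed edges, $\mathrm{mp}(j)$ is the parent set. We use no property of these sets beyond $\mathrm{mp}(j)\subset[j-1]$.

Call $F_j=\{j\}\cup\mathrm{mp}(j)$ the *family* of $j$. For $\beta>0$ and $L>1$, we assume that $p$ belongs to the set $\mathcal P$ of densities satisfying

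$$p(z)=\prod_{j=1}^Dp_{j|\mathrm{mp}(j)}(z^j\mid z^{\mathrm{mp}(j)}),\qquad \frac1L\le p\le L,\qquad p_{F_j}\in\Sigma(\beta,L)\ \ (j\in[D]).$$

A density *factorizes* if it has the first of these properties. Define the family size and the *overlap* by

$$d=\max_j|F_j|,\qquad s=\max\{|F_j\cap F_k|:\ j<k,\ F_j\not\subset F_k\},$$

with $s=0$ if there is no such pair.

**Details on the assumption.** We always have $s\le d-1$. A polytree has $s\le1$, since two families sharing two vertices would produce a cycle in the skeleton.

Compared with [20], we allow every $\beta>0$ and need no extension of the densities beyond their support. On the other hand, we work on a cube, bound the joint density from below, and ask $p_{F_j}$ to be smooth in $z^j$ as well as in $z^{\mathrm{mp}(j)}$.

## 3 Proposed Method

In this section, we construct a risk estimator that uses recombined data to correct a bias.

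**Derivation of the proposed method.** Let $q$ be a factorizing density bounded away from zero and infinity, and let $E^q_Ag=(gq)_A/q_A$ be the conditional expectation given $z^A$. Define

$$\Pi_qg=E^q_\emptyset g+\sum_{j=1}^D\big(E^q_{F_j}-E^q_{\mathrm{mp}(j)}\big)g,\qquad \dot\ell_f=\Pi_p\ell_f-R(f).$$

The function $\dot\ell_f$ is the efficient influence function of $R(f)$ under the factorization [4, 18]. We therefore aim to imitate the oracle $P_n\Pi_p\ell_f=R(f)+P_n\dot\ell_f$.

If we replace $\Pi_p$ by $\Pi_q$ for a pilot estimate $q$, we must add back $B(\ell_f)$, where

$$B(g)=P(g-\Pi_qg)=\sum_{j}\int g_j\,p_{[j]},\qquad g_j=\big(E^q_{[j]}-E^q_{[j-1]}-E^q_{F_j}+E^q_{\mathrm{mp}(j)}\big)g.$$

To estimate $B$, we rebuild $p_{[j]}$ from factors that overlap little. Let $M_j$ index the inclusion-maximal sets among $F_1,\dots,F_j$, and note that $j\in M_j$. Recursively define functions of $z^{F_j}$ by

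$$\nu_j[\mu]=\int\prod_{k\in M_j\setminus\{j\}}\phi_k[\mu]\,dz^{[j]\setminus F_j},\qquad \phi_j[\mu]=\frac{\mu_{F_j}}{\nu_j[\mu]}.$$

Then $p_{[j]}=\prod_{k\in M_j}\phi_k[p]$ (Lemma 3). Next we replace each division by a geometric sum around the pilot:

$$\tilde\nu_j[\mu]=\int\prod_{k\in M_j\setminus\{j\}}\tilde\phi_k[\mu]\,dz^{[j]\setminus F_j},\qquad \tilde\phi_j[\mu]=\frac{\mu_{F_j}}{\nu_j[q]}\sum_{r=0}^T\Big(1-\frac{\tilde\nu_j[\mu]}{\nu_j[q]}\Big)^r.$$

This gives a polynomial in $\mu$,

$$\Psi_g(\mu)=\sum_j\int g_j\prod_{k\in M_j}\tilde\phi_k[\mu]\,dz^{[j]},$$

whose value at $p$ is close to $B(g)$. By Lemma 3, it expands into a finite sum of terms $\Gamma(\mu,\dots,\mu)$, where

$$\Gamma(\mu^1,\dots,\mu^m)=\int_{[0,1]^V}G(x)\prod_{a=1}^m\mu^a_{F_{j_a}}(x^{V_a})\,dx,\qquad |V_a\cap V_{a'}|\le s\ \ (a\ne a').\tag{1}$$

Here $V$ is a finite set of integration variables, and each $V_a\subset V$ is in bijection with the family $F_{j_a}$.

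**Proposed method.** Put

$$\rho=\frac{4\beta}{4\beta+s},\qquad \alpha=\frac{\beta}{2\beta+d},\qquad \kappa_0=\alpha\Big(2-\frac1\rho\Big)=\frac{4\beta-s}{8\beta+4d}.$$

Suppose $\beta>s/4$. Choose $\kappa\in(0,\kappa_0)$, and set

$$t=n^{(\kappa_0-\kappa)/2},\qquad \varepsilon=tn^{-\alpha},\qquad T=\lceil2/\alpha\rceil.$$

Then $\varepsilon\le n^{-\alpha/2}$ and $\varepsilon^{T+1}\le1/n$.

Let $S_l$ be the orthogonal projection of $L^2(\mathcal Z)$ onto the functions that are polynomials of coordinatewise degree at most $\lceil\beta\rceil$ on each dyadic cube of side $2^{-l}$. Write $S_l\delta_y$ for its kernel $S_l(\cdot,y)$. Put $\Delta_0=S_0$ and $\Delta_l=S_l-S_{l-1}$. Split $[n]$ into halves $I$ and $I^c$.

1. *Pilot.* Average $S_l\delta_{Z_i}$ over $i\in I^c$, with $l=\lfloor\log_2n/(2\beta+d)\rfloor$. For each $j$, clip the $F_j$-marginal of this average to $[1/L,L]$ and normalize it in $z^j$. Let $q$ be the product of these conditional densities.

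2. *Recombination.* For a block of $N$ points from $I$, let $\Lambda=\lceil4\log_2N/(4\beta+s)\rceil$. For $l\in\{0,\dots,\Lambda\}^m$, let $l_{(2)}$ be the second largest entry, counted with multiplicity (zero if $m=1$). Define
$$\mathcal J=\Big\{l:\sum_a\min(l_a,l_{(2)})\le\Lambda\Big\},\qquad H^\Gamma(y_1,\dots,y_m)=\sum_{l\in\mathcal J}\Gamma(\Delta_{l_1}\delta_{y_1},\dots,\Delta_{l_m}\delta_{y_m}).$$
Average $H^\Gamma$ over the ordered $m$-tuples of distinct points of the block. Let $U_N(g)$ be the sum of these averages over the terms $\Gamma$ of $\Psi_g$. Each tuple thus glues together families taken from different training points.

3. *Median.* For $1\le u\le n\varepsilon^{2/\rho}$, let $\hat B_u(g)$ be the median of $U_N(g)$ over $\lceil8u\rceil$ disjoint blocks of size $N=\lfloor|I|/\lceil8u\rceil\rfloor$. For larger $u$, let $\hat B_u(g)=0$.

4. *Chaining.* Decompose $\ell_f=\int\ell_f+\sum_{r\ge1}h_{f,r}+e_f$ as in Fact 2. This decomposition depends only on $\mathcal L$ and $n$. Put
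$$\hat R_I(f)=P_I\Pi_q\ell_f+\sum_{r\ge1}\hat B_{t+2^{r+1}}(h_{f,r}).$$

Finally, exchange the halves and set $\hat R=(|I|\hat R_I+|I^c|\hat R_{I^c})/n$. The predictor $\hat f$ minimizes $\hat R$ up to $1/n$.

**Model-agnostic implementation.** Partition $\mathcal Z$ into $K$ congruent dyadic cubes $Q$, where $K\to\infty$ and $K=O(\log n)$. Run the method on the losses $\{1_Q\}$ to obtain estimates $\hat\pi_Q$ of $P1_Q$. Give each $Z_i\in Q$ the weight

$$w_i=\frac{\max(\hat\pi_Q,0)}{nP_n1_Q}.$$

These weights do not depend on $\mathcal F$, so they can be passed to any learner that accepts instance weights.

## 4 Theoretical Justification

In this section, we state the excess risk bound and its converse. The proofs are in the appendices.

**Definition 1 (Rademacher complexity).** For i.i.d. $X_i$ with density $\mu$ and independent uniform signs $\sigma_i$, let

$$\mathrm{Rad}_{m,\mu}(\mathcal H)=\mathbb E\sup_{h\in\mathcal H}\Big|\frac1m\sum_{i=1}^m\sigma_ih(X_i)\Big|.$$

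Put $\dot{\mathcal L}=\{\dot\ell_f:f\in\mathcal F\}$ and $b=\sup_{f,z}|\dot\ell_f(z)|\le D$.

**Theorem 1 (Excess risk bound).** *Let $\beta>s/4$ and $0<\kappa<\kappa_0$. There are $C$ and $n_0$, depending only on $(D,\beta,L,\kappa)$, such that the following holds for all $n\ge n_0$, all $p\in\mathcal P$ and all $\mathcal F$. With probability at least $1-6e^{-t}$, where $t=n^{(\kappa_0-\kappa)/2}$,*

$$\sup_{f\in\mathcal F}\big|\hat R(f)-R(f)-P_n\dot\ell_f\big|\le Cn^{-\kappa}\big(\mathrm{Rad}_{n,p}(\mathcal L)+n^{-1/2}\big).\tag{2}$$

*Consequently, for every $\delta\in(0,1)$, with probability at least $1-\delta-6e^{-t}$,*

$$R(\hat f)-\inf_{\mathcal F}R\le\underbrace{4\,\mathrm{Rad}_{n,p}(\dot{\mathcal L})}_{\text{Efficient complexity}}+\underbrace{2b\sqrt{\frac{2\log(1/\delta)}n}}_{\text{Uncertainty}}+\underbrace{Cn^{-\kappa}\big(\mathrm{Rad}_{n,p}(\mathcal L)+n^{-1/2}\big)}_{\text{Remainder}}.\tag{3}$$

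**Corollary 1 (Efficient instance weights).** *Let $\beta>s/4$ and $p\in\mathcal P$. For every $p$-Donsker class $\mathcal L$,*

$$\sup_{f\in\mathcal F}\Big|\sum_{i=1}^nw_i\ell_f(Z_i)-R(f)-P_n\dot\ell_f\Big|=o_P(n^{-1/2}).$$

*Hence weighted ERM has excess risk at most $2\sup_f|P_n\dot\ell_f|+o_P(n^{-1/2})$.*

**Theorem 2 (Necessity of the threshold).** *Take any ADMG with $s\ge1$, any $\beta>0$ and any $L>1$. Put $\bar\rho=\max(\rho,1/2)$. There are a two-element class with zero-one loss and constants $c,C>0$ with the following property. For every $n$ and every possibly randomized learner $\tilde f$, some $p\in\mathcal P$ satisfies*

$$b\le Cn^{-\bar\rho/2}\qquad\text{and}\qquad\Pr\Big(R(\tilde f)-\min_{\mathcal F}R\ge cn^{-\bar\rho}\Big)\ge\frac13.$$

**Implications.** In Theorem 2, the first two terms of (3) are $O(n^{-1/2-\bar\rho/2})=o(n^{-\bar\rho})$ for fixed $\delta$, and $\mathrm{Rad}_{n,p}(\mathcal L)\le2n^{-1/2}$. Thus every learner needs a remainder of order at least $n^{-\bar\rho}$. If $\beta\le s/4$, this order is $n^{-1/2}$, and $n^{-\kappa}$ cannot be replaced by any sequence tending to zero. **A guarantee of the form (3) therefore exists if and only if $\beta>s/4$.**

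For comparison, consider the detailed form of the earlier bound [20, Theorem 2]. A vertex with a nonempty pillow and bandwidth matrix $H_j$ contributes at least a constant multiple of $\|H_j\|_{\rm op}^\beta+1/\det H_j$. The second summand comes from their constant $C_p$, because a continuous extension of a density bounded from below has mass outside the support. That bound therefore stays away from zero. Bound (3) has no such term.

Bound (3) also keeps the complexity reduction that motivated [20]. Each $\dot\ell_f$ is a sum of functions of at most $d$ variables. The remainder is $O(n^{-\kappa})$ even when ERM is inconsistent, and $\kappa_0$ does not involve $D$.

If $\mathrm{Rad}_{n,p}(\mathcal L)=O(n^{-1/2})$, as for VC classes, the remainder is $O(n^{-1/2-\kappa})$. By (2), all risks and risk differences are then estimated with the efficient asymptotic variance. This variance never exceeds that of the empirical risk.

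**Scope of the analysis.** The graph is assumed correct. Our estimator differs from that of [20], and we do not decide whether theirs is efficient in part of the range $\beta>s/4$. We do not claim that $\kappa_0$ is optimal. The constants and the computational cost grow quickly with $D$, so the results concern what is statistically attainable.

## 5 Related Work and Discussion

In this section, we place the results in context and credit the ideas we borrow.

### 5.1 Causal Graphs and Predictive Modeling

**Causal data augmentation.** The setting and the idea of recombining training points along an ADMG come from [20]. Gajewski et al. [10] prove a gain for residual bootstrapping in linear Gaussian models. The present work is complementary, since it treats nonparametric mechanisms.

**Distribution estimation.** Bartl and Eckstein [1] obtain Wasserstein rates governed by family size for graphs without unshielded colliders. Their rates control all Lipschitz losses and need no lower bound on the density. For the full Lipschitz class they can be faster than (3). They do not cover discontinuous losses, and they are slower than $n^{-1/2}$ once the graph has an edge, so they show no gain for Donsker classes.

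### 5.2 Causal Graphs and Efficient Estimation

**First-order theory.** The projection $\Pi_p$ is known [4, 18], and recent work studies tangent spaces of more general graphical models [13, 15]. Cross-fitting is standard in debiased estimation and learning [7, 9]. Its usual analysis, applied to our pilot, leaves a bias of order $n^{-2\alpha}$ and so requires $\beta>d/2$.

**Higher-order theory.** Thresholds at a quarter of a dimension go back to Bickel and Ritov [5] and Birgé and Massart [6]. Bias correction by U-statistics, with hyperbolic truncation of the resolution levels, is due to Robins et al. [16]; see also [11, 12, 22]. Our lower bound adapts the shared random signs of Robins et al. [17].

To our knowledge, the relevant dimension for a general graph had not been identified. The new steps are a representation in which all pairs of factors overlap in at most $s$ variables (Lemma 3), and a proof that pairwise overlaps control interactions of every order (Lemma 4).

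**Other tools.** The recursion for $\phi_j$ is a form of proportional fitting [8], and the weights $w_i$ are post-stratification weights. Combining medians of block estimates with generic chaining is an idea of Bartl and Mendelson [2]. We pass from chaining to Rademacher complexity through the decomposition theorem of Bednorz, Martynek and Talagrand [3, 19].

## 6 Conclusion

We showed that a learner who knows only the graph can match the efficient oracle to first order, for every hypothesis class, exactly when $\beta>s/4$. The relevant quantity is the number of variables that two mechanisms share. The optimal remainder, densities that may vanish, and misspecified graphs remain open.

## References

[1] D. Bartl, S. Eckstein. Fast Wasserstein rates for estimating probability distributions of probabilistic graphical models. arXiv:2510.09270.

[2] D. Bartl, S. Mendelson. Uniform mean estimation via generic chaining. arXiv:2502.15116.

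[3] W. Bednorz, R. Martynek. The suprema of infinitely divisible processes. *Ann. Probab.*, 2022.

[4] R. Bhattacharya, R. Nabi, I. Shpitser. Semiparametric inference for causal effects in graphical models with hidden variables. *JMLR*, 2022.

[5] P. Bickel, Y. Ritov. Estimating integrated squared density derivatives. *Sankhyā A*, 1988.

[6] L. Birgé, P. Massart. Estimation of integral functionals of a density. *Ann. Statist.*, 1995.

[7] V. Chernozhukov et al. Double/debiased machine learning for treatment and structural parameters. *Econom. J.*, 2018.

[8] W. E. Deming, F. Stephan. On a least squares adjustment of a sampled frequency table when the expected marginal totals are known. *Ann. Math. Statist.*, 1940.

[9] D. Foster, V. Syrgkanis. Orthogonal statistical learning. *Ann. Statist.*, 2023.

[10] M. Gajewski, S. Xiao, B. Mazaheri. Data augmentation via causal-residual bootstrapping. arXiv:2603.15335.

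[11] G. Kerkyacharian, D. Picard. Estimating nonquadratic functionals of a density using Haar wavelets. *Ann. Statist.*, 1996.

[12] L. Liu, R. Mukherjee, W. Newey, J. Robins. Semiparametric efficient empirical higher order influence function estimators. arXiv:1705.07577.

[13] R. Nabi, A. Guo, L. Liu. Toward a semiparametric efficiency theory under equality constraints in nested Markov models. arXiv:2608.24602.

[14] J. Pearl. *Causality*, 2nd ed. Cambridge University Press, 2009.

[15] T. Phung, I. Shpitser. A characterization of the orthocomplement of the tangent space of semiparametric Markov models. arXiv:2607.23439.

[16] J. Robins, L. Li, E. Tchetgen, A. van der Vaart. Higher order influence functions and minimax estimation of nonlinear functionals. arXiv:0805.3040.

[17] J. Robins, E. Tchetgen Tchetgen, L. Li, A. van der Vaart. Semiparametric minimax rates. *Electron. J. Stat.*, 2009.

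[18] A. Rotnitzky, E. Smucler. Efficient adjustment sets for population average causal treatment effect estimation in graphical models. *JMLR*, 2020.

[19] M. Talagrand. *Upper and Lower Bounds for Stochastic Processes: Decomposition Theorems*, 2nd ed. Springer, 2021.

[20] T. Teshima, M. Sugiyama. Incorporating causal graphical prior knowledge into predictive modeling via simple data augmentation. arXiv:2103.00136.

[21] A. van der Vaart, J. Wellner. *Weak Convergence and Empirical Processes*. Springer, 1996.

[22] Y. Zhang, L. Liu, Z. Zhang. Higher-order debiased estimators for general treatment models. arXiv:2606.01706.

## Appendix A. Details and Proof of the Main Theorem

### A.1 Notation

Constants $c,C>0$ depend only on $(D,\beta,L,\kappa)$ and may change from line to line. We take $n\ge n_0$ throughout. Write

$$\|\mu\|_*=\max_j\|\mu_{F_j}\|_\infty,\qquad \mathsf R=\mathrm{Rad}_{n,p}(\mathcal L),\qquad \mathsf R_1=\mathrm{Rad}_{n,1}(\mathcal L),$$

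where $1$ is the uniform density. The pilot always factorizes and satisfies $c\le q\le C$.

### A.2 Proof of Theorem 1

**Proof overview.** The error consists of an empirical process with a small multiplier and the error in estimating $B$. Lemmas 3 and 4 control the latter in mean square for a single function. Lemma 5 gives a tail bound, and chaining makes it uniform.

*Proof.* Condition on the half $I^c$. By Lemma 1, outside an event of probability $e^{-t}$,

$$\|q-p\|_\infty\le C\varepsilon.\tag{4}$$

Assume (4). Since $P\Pi_pg=Pg$,

$$\hat R_I(f)-P_I\Pi_p\ell_f=\underbrace{(P_I-P)(\Pi_q-\Pi_p)\ell_f}_{(*)}+\underbrace{\sum_r\hat B_{t+2^{r+1}}(h_{f,r})-B(\ell_f)}_{(**)}.$$

*The term $(*)$.* For each $A\subset[D]$,

$$(E_A^q-E_A^p)g=E_A^p(\theta_Ag),\qquad \theta_A=\frac{q/q_A}{p/p_A}-1,\qquad|\theta_A|\le C\varepsilon.$$

Fact 1(a)–(c) gives $\mathbb E\sup_f|(*)|\le C\varepsilon\mathsf R$. The functions $(\Pi_q-\Pi_p)\ell_f$ are bounded by $C\varepsilon$. By McDiarmid's inequality, with probability at least $1-e^{-t}$,

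$$\sup_f|(*)|\le C\varepsilon\big(\mathsf R+\sqrt{t/n}\big).$$

*The term $(**)$.* The functional $B$ is linear, vanishes on constants, and is continuous on $L^1$ by Lemma 2. Hence

$$(**)=\sum_r\big(\hat B_{t+2^{r+1}}(h_{f,r})-B(h_{f,r})\big)-B(e_f).$$

Apply Lemma 5 to each of the at most $2^{2^{r+1}}$ values of $h_{f,r}$, for every $r$. The total failure probability is at most $e^{-t}\sum_{r\ge1}(2/e)^{2^{r+1}}\le e^{-t}$. Outside this event, (10) and Lemma 2 yield

$$\sup_f|(**)|\le C(\log n)^C\varepsilon^{2-1/\rho}\sqrt t\,\mathsf R_1+C\varepsilon^2\mathsf R_1.$$

*Comparing $\mathsf R_1$ with $\mathsf R$.* Since $p\ge1/L$, each observation can be drawn from a mixture whose uniform component has weight $1/L$. Let $k\sim\mathrm{Bin}(n,1/L)$ count the uniform draws. Averaging out the signs of the other draws gives $n\mathsf R\ge\mathbb E[k\,\mathrm{Rad}_{k,1}(\mathcal L)]$. For $k\ge1$, Fact 1(c) gives

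$$n\mathsf R_1\le\lceil n/k\rceil\,k\,\mathrm{Rad}_{k,1}(\mathcal L)\le2n\,\mathrm{Rad}_{k,1}(\mathcal L).$$

Thus $\mathsf R_1\le2L\mathsf R$.

*Conclusion.* Since $0<2-1/\rho\le1$, we have $\varepsilon\le\varepsilon^{2-1/\rho}\le tn^{-\kappa_0}$. Also $(\log n)^C\le C\sqrt t$. Both terms are therefore bounded by $Ct^2n^{-\kappa_0}(\mathsf R+n^{-1/2})$, and $t^2n^{-\kappa_0}=n^{-\kappa}$. Averaging over the two halves proves (2).

For (3), use $R(\hat f)-\inf R\le2\sup_f|\hat R(f)-R(f)|+1/n$. Since $P\dot\ell_f=0$, symmetrization and McDiarmid's inequality give

$$\sup_f|P_n\dot\ell_f|\le2\,\mathrm{Rad}_{n,p}(\dot{\mathcal L})+b\sqrt{2\log(1/\delta)/n}$$

with probability at least $1-\delta$. The remainder absorbs $1/n$ because $\kappa<1/2$. ∎

### A.3 Lemmas

**Lemma 1 (Projections and pilot).** *For $F\subset[D]$ and $l\ge0$,*

$$|(\Delta_l\delta_y)_F(x)|\le C2^{l|F|}\,1\{\|x-y^F\|_\infty\le2^{1-l}\},\qquad \|p-S_lp\|_*+\|\Delta_lp\|_*\le C2^{-\beta l}.\tag{5}$$

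*Moreover, (4) holds with probability at least $1-e^{-t}$.*

*Proof.* The kernel of $S_l$ is a product of univariate kernels. Each is bounded by $C2^l$, vanishes unless its arguments share a dyadic interval, and integrates to one. This gives the first bound. It also shows that $(S_lp)_F$ is the corresponding projection of $p_F$. That projection is local, is bounded on $L^\infty$ and reproduces polynomials, so Taylor's theorem gives the second bound.

At the pilot level, take cubewise orthonormal bases for all families. There are at most $Cn$ basis functions. Each has variance at most $L$ and is bounded by $C2^{ld/2}\le C\sqrt n$. By Bernstein's inequality and a union bound, all empirical coefficients are within $Ct/\sqrt n$ of their means, except with probability $Cne^{-2t}\le e^{-t}$.

At most $C$ basis functions are nonzero at any point. Each estimated family marginal therefore has uniform error at most $Ct2^{ld/2}/\sqrt n+C2^{-\beta l}\le C\varepsilon$. Clipping, normalizing and multiplying change this bound by a constant factor. ∎

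In the remaining lemmas, $q$ is fixed and satisfies (4), and $g\in L^2$.

**Lemma 2 (Second-order bias).** *We have $E^q_{[j-1]}g_j=E^q_{F_j}g_j=0$ and $\|g_j\|_r\le C\|g\|_r$ for $r=1,2$. Moreover, $|B(g)|\le C\varepsilon^2\|g\|_1$.*

*Proof.* Under $q$, the variable $z^j$ is independent of $z^{[j-1]}$ given $z^{\mathrm{mp}(j)}$. Hence

$$E^q_{[j-1]}E^q_{F_j}=E^q_{F_j}E^q_{[j-1]}=E^q_{\mathrm{mp}(j)}.$$

With the tower property, this gives the two identities. The norm bounds follow from Jensen's inequality and $c\le q\le C$.

Write $p_{[j]}=q_{[j]}(1+\xi)(1+\xi')$, where $1+\xi=p_{[j-1]}/q_{[j-1]}$ and $1+\xi'=p_{j|\mathrm{mp}(j)}/q_{j|\mathrm{mp}(j)}$. The identities give $\int g_jp_{[j]}=\int g_j\,\xi\xi'\,q_{[j]}$. By (4), $|\xi|,|\xi'|\le C\varepsilon$. ∎

**Lemma 3 (Polynomial with small overlaps).**

*(a) For $\mu\in\{p,q\}$, we have $\prod_{k\in M_j}\phi_k[\mu]=\mu_{[j]}$.*

*(b) $\Psi_g$ is a sum of at most $C$ terms of the form (1), each with $1\le m\le C$ and $\|G\|_2\le C\|g\|_2$.*

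*(c) $|\Psi_g(p)-B(g)|\le C\|g\|_2/n$.*

*(d) For bounded $\mu$ and $h$ with $\|\mu\|_*\le C$, the directional derivative satisfies*

$$|\Psi_g'(\mu)[h]|\le C\|\mu-q\|_*\|g\|_2\|h\|_2.$$

*Proof.* (a) We use induction, starting from $M_0=\emptyset$. We have $M_j\setminus\{j\}\subset M_{j-1}$, and every $k\in M_{j-1}\setminus M_j$ has $F_k\subset F_j$. Therefore

$$\mu_{[j]}=\mu_{[j-1]}\,\mu_{j|\mathrm{mp}(j)}=\psi(z^{F_j})\prod_{k\in M_j\setminus\{j\}}\phi_k[\mu]$$

for some function $\psi$. Integrating over $z^{[j]\setminus F_j}$ gives $\mu_{F_j}=\psi\,\nu_j[\mu]$. So $\psi=\phi_j[\mu]$.

(b) A *monomial* is a bounded coefficient function times a product of family marginals of $\mu$, with some variables integrated out. We call these marginals its *factors*. When multiplying monomials, we give their integrated variables distinct names. We claim that $\tilde\phi_j[\mu]$ is a sum of monomials with free variables $z^{F_j}$ in which any two factors share at most $s$ variables.

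Assume the claim for all $k<j$. Distinct members of $M_j$ have non-nested families, so these families share at most $s$ vertices. A monomial of $\tilde\nu_j[\mu]$ then has two properties.

- Any two of its factors share at most $s$ variables. If they come from the same $\tilde\phi_k$, this is the induction hypothesis. If they come from $\tilde\phi_k$ and $\tilde\phi_{k'}$ with $k\ne k'$, they share only variables in $F_k\cap F_{k'}$.
- Each factor contains at most $s$ of the free variables $z^{F_j}$. Indeed, a factor coming from $\tilde\phi_k$ contains only those in $F_k\cap F_j$.

By the binomial formula, a monomial of $\tilde\phi_j[\mu]$ is a bounded coefficient times $\mu_{F_j}$ times at most $T$ monomials of $\tilde\nu_j[\mu]$. The first property handles two factors within one of these monomials. Any other pair shares only free variables, and the second property handles it. This proves the claim.

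The argument for the first property also applies to $\prod_{k\in M_j}\tilde\phi_k[\mu]$. Multiplying by $g_j$ and integrating gives (1), with $|G|\le C|g_j|$. The numbers of monomials and factors depend only on the graph and $T$.

(c) By induction and (4), the functions $\phi_j[\mu]$ and $\nu_j[\mu]$ take values in $[c,C]$ for $\mu\in\{p,q\}$. Their values at $p$ and at $q$ differ by at most $C\varepsilon$. The polynomial

$$J_j(y)=\frac1{\nu_j[q]}\sum_{r=0}^T\Big(1-\frac y{\nu_j[q]}\Big)^r=\frac{1-(1-y/\nu_j[q])^{T+1}}y$$

is Lipschitz on bounded sets and satisfies $|J_j(\nu_j[p])-1/\nu_j[p]|\le C\varepsilon^{T+1}$. Since $\tilde\phi_j[p]=p_{F_j}J_j(\tilde\nu_j[p])$, a second induction gives $\|\tilde\phi_j[p]-\phi_j[p]\|_\infty\le C\varepsilon^{T+1}\le C/n$. Now apply (a).

(d) By induction, $\tilde\phi_k[q]=\phi_k[q]$. The product rule and (a) give

$$\Psi_g'(q)[h]=\sum_j\sum_{k\in M_j}\int g_j\,q_{[j]}\,\frac{\frac{d}{d\tau}\tilde\phi_k[q+\tau h]\big|_{\tau=0}}{\phi_k[q]}.$$

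The fraction is a bounded function of $z^{F_k}$, and either $k=j$ or $F_k\subset[j-1]$. By Lemma 2, every integral vanishes. So $\Psi'_g(q)=0$.

For any position $a$, the Cauchy–Schwarz inequality gives

$$|\Gamma(\mu^1,\dots,\mu^m)|\le\|G\|_2\,\min(\|\mu^a\|_2,\|\mu^a\|_*)\prod_{a'\ne a}\|\mu^{a'}\|_*.\tag{6}$$

By multilinearity, $\Psi_g'(\mu)[h]-\Psi_g'(q)[h]$ is a sum of at most $C$ forms. Each has one argument $h$, one argument $\mu-q$, and its other arguments in $\{\mu,q\}$. Apply (6) at the position of $h$. ∎

**Lemma 4 (Recombination).** *For $C\le N\le n$,*

$$\big(\mathbb E|U_N(g)-B(g)|^2\big)^{1/2}\le C(\log n)^C\big(N^{-\rho}+\varepsilon N^{-1/2}\big)\|g\|_2.$$

*Proof.* By homogeneity, take $\|g\|_2=1$. The choice of $\Lambda$ gives

$$2^{-\beta\Lambda}\le N^{-\rho},\qquad 2^{s\Lambda/2}\le CN^{2-2\rho}.$$

The box $\{0,\dots,\Lambda\}^m$ has at most $C(\log n)^C$ elements.

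*Two properties of $\mathcal J$.* Put $l'_a=\min(l_a,l_{(2)})$. For $m=1$, the set $\mathcal J$ is the whole box. For $m\ge2$, the largest entry of $l'$ occurs at least twice, so no entry exceeds half of $\sum_al_a'$. Consequently, for $l$ in the box,

$$l\notin\mathcal J\quad\Longrightarrow\quad\sum_al_a>\Lambda\quad\text{and}\quad\sum_{a'\ne a}l_{a'}>\Lambda/2\ \text{ for every }a.\tag{7}$$

For $a\ne a'$, we have $\min(l_a,l_{a'})\le(l'_a+l'_{a'})/2$. Summing over the pairs in a nonempty set $A\subset[m]$ gives

$$l\in\mathcal J\quad\Longrightarrow\quad\sum_{\{a,a'\}\subset A}\min(l_a,l_{a'})\le(|A|-1)\Lambda/2.\tag{8}$$

*Hoeffding decomposition.* Let $H_A^\Gamma$ be $H^\Gamma$ with the arguments outside $A$ integrated against $p$. Put $\chi=\sum_\Gamma\sum_aH^\Gamma_{\{a\}}$. The linear part of $U_N(g)$ is the centered block average of $\chi$. The canonical component of $H^\Gamma$ indexed by $A$ has second moment at most $\mathbb E(H_A^\Gamma)^2$, and averaging it over tuples divides this bound by $\binom N{|A|}$. Hence

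$$\operatorname{Var}U_N(g)\le\frac CN\|\chi\|_2^2+C\sum_\Gamma\sum_{|A|\ge2}N^{-|A|}\,\mathbb E(H_A^\Gamma)^2.\tag{9}$$

*The mean.* We have $\mathbb EU_N(g)=\sum_\Gamma\sum_{l\in\mathcal J}\Gamma(\Delta_{l_1}p,\dots,\Delta_{l_m}p)$. Summing over the whole box would give $\Psi_g(S_\Lambda p)$, which is within $C2^{-\beta\Lambda}$ of $\Psi_g(p)$ by (5) and (6). Each omitted term is at most $C2^{-\beta\Lambda}$ by (5)–(7). With Lemma 3(c), we obtain

$$|\mathbb EU_N(g)-B(g)|\le C(\log n)^CN^{-\rho}.$$

*The linear part.* For bounded $h$,

$$\int\chi h=\sum_\Gamma\sum_a\sum_{l\in\mathcal J}\Gamma(\Delta_{l_1}p,\dots,\Delta_{l_a}h,\dots,\Delta_{l_m}p).$$

Summing over the whole box would give $\Psi_g'(S_\Lambda p)[S_\Lambda h]$. By Lemma 3(d), its absolute value is at most $C(\varepsilon+2^{-\beta\Lambda})\|h\|_2$. Each omitted term is at most $C2^{-\beta\Lambda/2}\|h\|_2$ by (5)–(7). The function $\chi$ is bounded, so we may take $h=\chi$. This gives

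$$\|\chi\|_2\le C\varepsilon+C(\log n)^CN^{-\rho/2}.$$

Since $N^{-1-\rho}\le N^{-2\rho}$, the first term of (9) has the required size.

*The higher-order parts.* Fix $\Gamma$, a set $A$ with $|A|=r\ge2$, and $l\in\mathcal J$. Let $H_{A,l}$ be the corresponding summand of $H_A^\Gamma$. By (5),

$$|H_{A,l}(y)|\le C\int|G(x)|\prod_{a\in A}2^{l_a|V_a|}\,1\{\|x^{V_a}-y_a^{F_{j_a}}\|_\infty\le2^{1-l_a}\}\,dx.$$

Square this bound and integrate over the independent $y_a$, whose densities are at most $L$. We get

$$\mathbb EH_{A,l}^2\le C\iint|G(x)||G(\bar x)|\,\Theta(x,\bar x)\,dx\,d\bar x,$$

where

$$\Theta(x,\bar x)=\prod_{a\in A}2^{l_a|V_a|}\,1\{\|x^{V_a}-\bar x^{V_a}\|_\infty\le2^{2-l_a}\}.$$

The function $\Theta$ is symmetric, and $2|G(x)G(\bar x)|\le G(x)^2+G(\bar x)^2$. So the double integral is at most $\|G\|_2^2\sup_x\int\Theta(x,\bar x)\,d\bar x$.

The last integral factorizes over the variables $v\in V$. Let $A_v=\{a\in A:v\in V_a\}$. If $A_v$ is empty, $v$ contributes $1$. Otherwise it contributes at most $8\cdot2^{\lambda_v}$, where

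$$\lambda_v=\sum_{a\in A_v}l_a-\max_{a\in A_v}l_a\le\sum_{\{a,a'\}\subset A_v}\min(l_a,l_{a'}).$$

To see the inequality, pair one maximizing index with each of the other indices.

By (1), each pair $\{a,a'\}$ lies in $A_v$ for at most $s$ variables $v$. So (8) gives $\sum_v\lambda_v\le s(r-1)\Lambda/2$. Therefore

$$N^{-r}\,\mathbb EH_{A,l}^2\le CN^{-r+(r-1)(2-2\rho)}=CN^{-1-(r-1)(2\rho-1)}\le CN^{-2\rho},$$

because $r\ge2$ and $\rho>1/2$. Summing over $l$ by the triangle inequality in $L^2$ costs a power of $\log n$. ∎

**Lemma 5 (Medians).** *For every $u\ge1$, with probability at least $1-e^{-u}$,*

$$|\hat B_u(g)-B(g)|\le C(\log n)^C\,\varepsilon^{2-1/\rho}\sqrt{u/n}\,\|g\|_2.$$

*Proof.* If $u>n\varepsilon^{2/\rho}$, then $\hat B_u(g)=0$ and $\varepsilon^2\le\varepsilon^{2-1/\rho}\sqrt{u/n}$. Lemma 2 gives the claim.

Otherwise $N\ge cn/u\ge c\varepsilon^{-2/\rho}$, so Lemma 4 applies for $n\ge n_0$. In this range,

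$$N^{-\rho}+\varepsilon N^{-1/2}\le C\big((u/n)^{\rho-1/2}+\varepsilon\big)\sqrt{u/n}\le C\varepsilon^{2-1/\rho}\sqrt{u/n}.$$

By Chebyshev's inequality, the error of each block exceeds twice the bound of Lemma 4 with probability at most $1/4$. The error of the median can exceed it only if at least half of the blocks do. By Hoeffding's inequality, this has probability at most $e^{-\lceil8u\rceil/8}\le e^{-u}$. ∎

### A.4 Facts

**Fact 1 (Standard properties of Rademacher averages).**

*(a) $\mathbb E\sup_{h\in\mathcal H}|(P_I-P)h|\le2\,\mathrm{Rad}_{|I|,p}(\mathcal H)$.*

*(b) Applying a fixed conditional expectation under $p$ to a class does not increase $\mathrm{Rad}_{m,p}$. Multiplying the class by a fixed function $\theta$ multiplies $\mathrm{Rad}_{m,p}$ by at most $\|\theta\|_\infty$.*

*(c) The sequence $m\,\mathrm{Rad}_{m,\mu}(\mathcal H)$ is nondecreasing and subadditive in $m$.*

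*(d) A uniformly bounded $p$-Donsker class $\mathcal H$ is totally bounded in $L^2(p)$, and*

$$\lim_{\eta\to0}\limsup_{n\to\infty}\sqrt n\,\mathrm{Rad}_{n,p}\big(\{h-h':h,h'\in\mathcal H,\ P(h-h')^2\le\eta^2\}\big)=0.$$

Parts (a) and (d) are in [21, Section 2.3]. Parts (b) and (c) follow from Jensen's inequality, the contraction principle and the triangle inequality.

**Fact 2 (Decomposition theorem; [19, Theorem 6.8.3], see also [3]).** *Let $\mathcal H$ be a countable bounded class of mean-zero functions in $L^2(\mu)$. For i.i.d. $X_i\sim\mu$, put $\mathsf S=\mathbb E\sup_{h\in\mathcal H}|n^{-1}\sum_{i\le n}h(X_i)|$. Then $\mathcal H\subset\mathcal H_1+\mathcal H_2$, where $0\in\mathcal H_1$ and, for a universal constant $C$,*

$$\gamma_2(\mathcal H_1,L^2(\mu))\le C\sqrt n\,\mathsf S,\qquad\mathbb E\sup_{h\in\mathcal H_2}\frac1n\sum_{i\le n}|h(X_i)|\le C\mathsf S.$$

*Here $\gamma_2$ is the infimum of $\sup_{h\in\mathcal H_1}\sum_{r\ge0}2^{r/2}\operatorname{dist}(h,\mathcal A_r)$ over sets $\mathcal A_r\subset\mathcal H_1$ with $|\mathcal A_0|=1$ and $|\mathcal A_r|\le2^{2^r}$.*

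We apply this to $\{\ell_f-\int\ell_f\}$ under the uniform distribution, for which $\mathsf S\le2\mathsf R_1$. Since $0\in\mathcal H_1$, we may take $\mathcal A_0=\{0\}$ at the cost of a constant factor.

Let $e_f$ be the $\mathcal H_2$-component of $\ell_f-\int\ell_f$. Let $h_{f,r}$ be the difference between the points of $\mathcal A_r$ and $\mathcal A_{r-1}$ nearest to the $\mathcal H_1$-component. Then $\ell_f=\int\ell_f+\sum_{r\ge1}h_{f,r}+e_f$ in $L^2$. As $f$ varies, $h_{f,r}$ takes at most $2^{2^{r+1}}$ values, and

$$\sup_f\sum_{r\ge1}2^{r/2}\|h_{f,r}\|_2\le C\sqrt n\,\mathsf R_1,\qquad\sup_f\|e_f\|_1\le C\mathsf R_1.\tag{10}$$

## Appendix B. Proof of Corollary 1

The class $\{1_Q\}$ has Rademacher complexity at most $(\sum_QP1_Q/n)^{1/2}=n^{-1/2}$. By (2),

$$\max_Q|\hat\pi_Q-P_n\Pi_p1_Q|=O_P(n^{-1/2-\kappa}).$$

By Chebyshev's inequality, $\hat\pi_Q$ and $P_n1_Q$ are within $O_P(K/\sqrt n)$ of $P1_Q\ge1/(LK)$, uniformly in $Q$. With probability tending to one they are all positive. Moreover, $\zeta_Q=\hat\pi_Q/P_n1_Q-1$ satisfies $\max_Q|\zeta_Q|=O_P(K^2/\sqrt n)$.

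Write $\ell=\sum_Qc_Q1_Q+\ell^\circ$, where $c_Q\in[0,1]$ is the conditional mean of $\ell$ on $Q$ under $p$. On the event of positivity,

$$\sum_iw_i\ell(Z_i)-P_n\Pi_p\ell=\sum_Qc_Q(\hat\pi_Q-P_n\Pi_p1_Q)+P_n(\ell^\circ-\Pi_p\ell^\circ)+\sum_Q\zeta_QP_n(1_Q\ell^\circ).$$

Let $r_n=\mathrm{Rad}_{n,p}(\{\ell^\circ:\ell\in\mathcal L\})$. The functions $\ell^\circ$, $\Pi_p\ell^\circ$ and $1_Q\ell^\circ$ have mean zero. By Fact 1(a) and (b), the three terms are, uniformly in $\ell$,

$$O_P(Kn^{-1/2-\kappa}),\qquad O_P(r_n),\qquad O_P(K^3n^{-1/2}r_n).$$

It remains to show that $\sqrt n\,r_n\to0$. Take a finite $\eta$-net $\mathcal N\subset\mathcal L$ in $L^2(p)$. By Fact 1(b),

$$\sqrt n\,r_n\le2\sqrt n\,\mathrm{Rad}_{n,p}\big(\{\ell-\ell':\ell,\ell'\in\mathcal L,\ P(\ell-\ell')^2\le\eta^2\}\big)+\sum_{\ell\in\mathcal N}\big(P(\ell^\circ)^2\big)^{1/2}.$$

The finite sum tends to zero by martingale convergence, since $K\to\infty$. Now let $\eta\to0$ and use Fact 1(d). ∎

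## Appendix C. Proof of Theorem 2

**The learning problem.** Choose $j<k$ with $F_j\not\subset F_k$ such that $W=F_j\cap F_k$ has $s$ elements. Choose $a\in F_j\setminus F_k$, taking $a=j$ if $j\notin W$. Then $a<k$ and $a,k\notin W$. Put $v_i=z^i-1/2$. Let $f_\pm$ predict the sign of $v_k$ by $\pm\operatorname{sgn}v_a$, so that

$$\ell_{f_\pm}=\tfrac12\big(1\mp\operatorname{sgn}v_a\operatorname{sgn}v_k\big).$$

**The distributions.** Let $\omega_0$ be a nonzero smooth function compactly supported in $(0,1)$, with $|\omega_0|\le1$ and $\int\omega_0=0$. Let $\omega$ be its $s$-fold tensor product. For a small constant $c_0>0$, set

$$m=\lceil n^{2/(4\beta+s)}\rceil,\qquad\eta=c_0\min(m^{-\beta},n^{-1/4})\asymp n^{-\bar\rho/2}.$$

For signs $\sigma=(\sigma_x)$ indexed by $x\in\{0,\dots,m-1\}^s$, define

$$\xi_\sigma=\sum_x\sigma_x\,\omega(mz^W-x),\qquad p_{\sigma,\pm}=(1+\eta v_a\xi_\sigma)(1\pm\eta v_k\xi_\sigma).$$

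The first factor depends only on $z^{F_j}$. It integrates to one in $z^j$, because either $a=j$ or $j\in W$. The second factor depends only on $z^{F_k}$ and integrates to one in $z^k$. Thus $p_{\sigma,\pm}$ factorizes, with all other conditional densities uniform.

Since $\eta m^\beta\le c_0$, the function $p_{\sigma,\pm}-1$ and its marginals lie in $\Sigma(\beta,Cc_0)$. Hence $p_{\sigma,\pm}\in\mathcal P$ for small $c_0$.

**The influence functions are small.** Under the uniform density, $E_A(\operatorname{sgn}v_a\operatorname{sgn}v_k)$ equals $\operatorname{sgn}v_a\operatorname{sgn}v_k$ if $\{a,k\}\subset A$, and zero otherwise. So the $i$-th summand of $\dot\ell_{f_\pm}$ can be nonzero only if $\{a,k\}\subset F_i$ and $i\in\{a,k\}$. This forces $i=k$, which contradicts $a\notin F_k$.

Thus $\dot\ell_{f_\pm}=0$ at the uniform density. Since $\|p_{\sigma,\pm}-1\|_\infty\le C\eta$, we have $b\le C\eta$ at every $p_{\sigma,\pm}$.

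**The risks are separated.** The function $\xi_\sigma^2=:\xi^2$ does not depend on $\sigma$, and

$$p_{\sigma,\pm}=1+\eta(v_a\pm v_k)\xi_\sigma\pm\eta^2v_av_k\xi^2.$$

Under $p_{\sigma,\pm}$, integration gives

$$R(f_-)-R(f_+)=\pm\frac{\eta^2\|\omega\|_2^2}{16}.$$

Choosing the wrong sign therefore costs at least $cn^{-\bar\rho}$.

**The sign cannot be recovered.** Let $\mathbb Q_\pm$ be the average of $p_{\sigma,\pm}^{\otimes n}$ over uniform $\sigma$. The functions $1,v_a,v_k,v_av_k$ are orthogonal for each fixed $z^W$. So, for some $\theta,\theta'\in[0,1]$ not depending on the signs,

$$\int p_{\sigma,\pm}\,p_{\sigma',\pm}=1+\theta\eta^2m^{-s}\sum_x\sigma_x\sigma'_x+\theta'\eta^4.$$

Using $1+y\le e^y$ and $\cosh y\le e^{y^2/2}$, we bound the $\chi^2$-divergence from the uniform law:

$$1+\chi^2(\mathbb Q_\pm)=\mathbb E_{\sigma,\sigma'}\Big(\int p_{\sigma,\pm}\,p_{\sigma',\pm}\Big)^n\le\exp\Big(n\eta^4+\frac{n^2\eta^4}{2m^s}\Big)\le e^{2c_0^4}.$$

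For small $c_0$, the total variation distance between $\mathbb Q_+$ and $\mathbb Q_-$ is therefore at most $1/3$. Every learner then satisfies

$$\mathbb Q_+(\tilde f=f_-)+\mathbb Q_-(\tilde f=f_+)\ge\frac23.$$

Hence, under some $p_{\sigma,\pm}$, it chooses the wrong sign with probability at least $1/3$. ∎
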